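# The Kalman Filter Determines the Minimax Regret of Scalar Prediction, up to Logarithms, for Every Comparator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of an arbitrary sequence under the square loss, against the outputs of a linear model known in advance. The complexity of a comparator is the square of an arbitrary norm. Let $r^*$ be the smallest constant such that some predictor's total loss never exceeds $r^*$ times the comparator's loss plus complexity. Let $\bar r$ be the smallest constant for which this bound holds in expectation for the Kalman filter of every jointly Gaussian model of comparator and observations. For $T$ trials and $p$ outputs, with the norm measured on the comparator's outputs, we prove
$$\bar r-1\le r^*-1\le O\big(p\log^6(2pT)\big)\,(\bar r-1).$$
Nothing is assumed about stability, the state dimension or the geometry of the norm. Under budgets on the comparator's total loss and norm, the minimax regret is therefore within such a factor of the largest expected regret of a Kalman filter. The factor $p$ is optimal up to logarithms, and a logarithm is needed even when $p=1$. The predictor is nonlinear in general and is obtained by an existence argument.

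## I. Introduction

The Kalman filter (KF) has two classical justifications. It computes the conditional mean in a Gaussian model, and it solves a deterministic least-squares problem recursively [1]. The second leads to guarantees that need no statistical assumption, such as the $H_\infty$ bounds of Hassibi and Kailath [2]. Yasini and Pelckmans [3] brought these guarantees into online learning. They bounded the loss of the KF on any sequence by the loss of a comparator and the energy of its drift from a known dynamical model. Their leading constant is the innovation variance of a Gaussian model, so a stochastic quantity controls a deterministic game.

In this paper we ask whether this connection depends on measuring drift by its energy. The question matters most when the state dimension far exceeds the horizon, a case left open in [3]. There one would prefer a path length, an $\ell_1$ norm, a supremum norm or a nuclear norm. For such norms the least-squares argument is unavailable, and every linear predictor can be suboptimal by a factor close to $T$. Minimax duality [4] still provides least favourable random sequences. However, these may choose the times and sizes of their innovations according to the entire past, which a Gaussian process cannot do.

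Tracking bounds are known for several particular complexity measures. These include squared differences [5], [6], path length [7], deviation from contractive dynamics [8], and kernel norms [9]. For general classes with bounded data, Rakhlin, Sridharan and Tewari [10], [11] describe the regret through sequential complexities, which are suprema over adaptive trees. Foster, Rakhlin and Sridharan [12] replace trees by independent signs for Lipschitz losses when the norm has the UMD property. When the comparators' predictions are known in advance, non-adaptive formulas exist for the absolute loss with binary outcomes [13] and for the Gaussian logarithmic loss [14]. These results do not characterize the square-loss game of [3], in which observations and comparators may grow exponentially.

We show that, for a known linear model with a fixed number of outputs, Gaussian models are least favourable up to logarithmic factors **for every norm**. The factors multiply the excess of the leading constant over one. The result therefore also determines the minimax regret under budgets on the comparator's total loss and norm. To our knowledge, no such characterization was known for general norms.

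The proof uses four existing ideas:

- Pisier's bound on the Gaussian projection [15];
- Pajor's counting argument [16], in the form used for trees by Pach, Solymosi and Tardos [17];
- the description of a sequence by the mistakes of a halving algorithm [18], [19];
- sequential chaining [11].

The main new step is to count trees of *pairs*, each consisting of a comparator and a causal estimate of its outputs. This confines the logarithmic losses to the excess constant and removes the need for bounded data.

Subsection A defines the game, and Subsection B recalls the quadratic case. Section II proves the main theorem. Section III derives its consequences for induced gains and Riccati recursions. Section IV shows which factors are unavoidable, and Section V concludes.

### A. Problem Formulation

In trial $t=1,\dots,T$ the player predicts $\hat y_t\in\mathbb R^p$, and the environment then reveals $y_t\in\mathbb R^p$. A *predictor* is any rule that gives $\hat y_t$ as a function of $y_{<t}=(y_1,\dots,y_{t-1})$. We write $|\cdot|$ for Euclidean norms.

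In [3], a comparator is a state sequence $x=(\bar x_1,\dots,\bar x_T)$ that predicts $C\bar x_t$. We use only the linearity of these predictions. Thus the comparators form a real normed space $(X,\|\cdot\|)$ of finite dimension $m\ge1$, and $x$ predicts $G_tx$, where $G_t:X\to\mathbb R^p$ is linear. The horizon, the norm and all the maps $G_t$ are known to the player. The total losses are
$$L_T=\sum_{t=1}^T|y_t-\hat y_t|^2,\qquad V_T=V_T(x,y)=\sum_{t=1}^T|y_t-G_tx|^2 .$$

Let $r^*$ be the infimum of the constants $r$ for which some predictor satisfies
$$L_T\le r\,\big(V_T+\|x\|^2\big)\qquad\text{for all }x\in X,\ y\in\mathbb R^{pT}. \tag{1}$$
Rescaling the norm allows different coefficients on the two terms. The complexity in [3], together with the initial state, corresponds to
$$\|x\|^2=|\bar x_1|^2+\sum_t|\bar x_{t+1}-A\bar x_t|^2 .$$

A *Gaussian model* is a centered, jointly Gaussian pair $(x,y)$. The residuals $y_t-G_tx$ may be correlated with each other and with $x$. The KF of the model, with its state augmented as needed, predicts $\mathbb E[y_t\mid y_{<t}]$. Denote its loss by $L_T^{\rm KF}$ and put
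$$\bar r=\sup\ \frac{\mathbb E L_T^{\rm KF}}{\mathbb E\big[V_T+\|x\|^2\big]}, \tag{2}$$
where the supremum is over nonzero Gaussian models. We have $\bar r<\infty$ because $\mathbb EL_T^{\rm KF}\le\mathbb E|y|^2$. Taking $x=0$ and $y$ white shows that $\bar r\ge1$.

**Remark 1.** The dimension of $X$ can always be reduced to at most $pT$. Replace $X$ by the space of output sequences $z=(G_tx)_t$, with the norm
$$\|z\|=\inf\{\|x\|:G_tx=z_t\text{ for all }t\}.$$
This leaves $r^*$ unchanged, and (2) is then computed with the new norm. The same reduction covers infinite-dimensional $X$ when the $G_t$ are bounded.

**Remark 2.** For budgets $\bar V,\bar W>0$, the minimax regret and its Gaussian counterpart are
$$\mathcal R=\inf_{\text{predictors}}\ \sup\big\{L_T-V_T:\ V_T\le\bar V,\ \|x\|^2\le\bar W\big\},$$
$$\mathcal R_G=\sup_{\text{Gaussian models}}\big\{\mathbb E[L_T^{\rm KF}-V_T]:\ \mathbb EV_T\le\bar V,\ \mathbb E\|x\|^2\le\bar W\big\}.$$
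To compare them we must compare $r^*-1$ with $\bar r-1$. A bound on $r^*/\bar r$ would leave a multiple of $\bar V$ in the regret.

### B. Relation to State-space $H_\infty$ Estimation

Let $\bar x_t\in\mathbb R^n$ and $G_tx=C_t\bar x_t$. Describe a comparator by its drift,
$$w_1=\bar x_1,\qquad w_{t+1}=\bar x_{t+1}-A_t\bar x_t .$$
The $H_\infty$ setting takes $\|x\|^2=\sum_tw_t^\top Q_t^{-1}w_t$ with $Q_t\succ0$. The associated Riccati recursion is
$$\Sigma_1=Q_1,\qquad \Sigma_{t+1}=A_t(\Sigma_t^{-1}+C_t^\top C_t)^{-1}A_t^\top+Q_{t+1}. \tag{3}$$

Put $\varepsilon(Q)=\max_t\bar\sigma(C_t\Sigma_tC_t^\top)$, where $\bar\sigma$ is the largest singular value. In drift coordinates, with $Q=\operatorname{diag}(Q_1,\dots,Q_T)$,
$$C_t\Sigma_tC_t^\top=G_t\Big(Q^{-1}+\sum_{s<t}G_s^\top G_s\Big)^{-1}G_t^\top .$$
Hence $\varepsilon(Q)$ is the least constant such that
$$|G_th|^2\le\varepsilon(Q)\Big(\sum_{s<t}|G_sh|^2+h^\top Q^{-1}h\Big)\qquad\text{for all }t,h. \tag{4}$$

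The innovations $e_t$ of this KF satisfy the classical identity [1]
$$\sum_te_t^\top(I+C_t\Sigma_tC_t^\top)^{-1}e_t=\min_x\big(V_T+\|x\|^2\big),$$
so (1) holds with $r=1+\varepsilon(Q)$. By (4) and Lemma 2 below, this number equals $\bar r$. It is the finite-horizon version of the constant denoted $\bar r$ in [3]. Definition (2) extends that constant to norms for which no such identity is available.

## II. Analysis

Throughout, $\varepsilon=\bar r-1$, the $g_k$ are independent standard normal variables, and $c$ is an absolute constant that may change between occurrences.

We first isolate the part of the prediction error that is due to the comparator. For a square-integrable random pair $(x,y)$, let $\mathbb E_t$ denote conditional expectation given $y_1,\dots,y_t$, with $\mathbb E_0=\mathbb E$. Define
$$u_t=\mathbb E_t[G_tx],\quad \delta_t=u_t-\mathbb E_{t-1}u_t,\quad D=\sum_t\mathbb E|\delta_t|^2,\quad F=\sum_t\mathbb E|G_tx-u_t|^2 . \tag{5}$$

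**Lemma 1.** If $a>0$ and $D\le a(F+\mathbb E\|x\|^2)$, then the predictor $\hat y_t=\mathbb E_{t-1}y_t$ satisfies
$$\mathbb EL_T\le(1+a)\,\mathbb E\big[V_T+\|x\|^2\big].$$

*Proof.* The prediction error is $\delta_t+(y_t-u_t)-\mathbb E_{t-1}(y_t-u_t)$. Therefore
$$\mathbb EL_T\le(1+1/a)D+(1+a)\sum_t\mathbb E|y_t-u_t|^2 .$$
By orthogonality, the last sum equals $\mathbb EV_T-F$. Substituting the bound on $D$ gives the claim. ∎

Apply the Gram–Schmidt procedure to the coordinates of a Gaussian model, in the order $y_1,\dots,y_T,x$. This gives a finite expansion with deterministic coefficients,
$$(x,y)=\sum_kg_k\,(h_k,y^k),\qquad y^k_s=0\ \text{ for }s<t_k. \tag{6}$$
Here $t_1\le t_2\le\dots\le T+1$, and $y_1,\dots,y_t$ generate the same $\sigma$-field as $\{g_k:t_k\le t\}$. With the convention $y^k_{T+1}=0$, we have $\mathbb EL_T^{\rm KF}=\sum_k|y^k_{t_k}|^2$.

Now take any sum of the form (6) with nondecreasing $t_k$, and replace the $g_k$ by square-integrable martingale differences $\eta_k$. Then $y_{<t}$ depends only on the $\eta_k$ with $t_k<t$. Orthogonality gives
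$$\mathbb EL_T\ge\sum_k\mathbb E\eta_k^2\,|y^k_{t_k}|^2,\qquad \mathbb EV_T=\sum_k\mathbb E\eta_k^2\,V_T(h_k,y^k). \tag{7}$$
This holds for every measurable predictor, and for every predictor when the $\eta_k$ take finitely many values.

A *family* $h$ is a finite list of pairs $(t_k,h_k)\in\{1,\dots,T\}\times X$. For a family, put
$$D(h)=\sum_k|G_{t_k}h_k|^2,\quad F(h)=\sum_k\sum_{s<t_k}|G_sh_k|^2,\quad W(h)=\mathbb E\Big\|\sum_kg_kh_k\Big\|^2 .$$

**Lemma 2.** The number $\varepsilon$ is the least constant such that
$$D(h)\le\varepsilon\,\big(F(h)+W(h)\big)\qquad\text{for every family }h. \tag{8}$$

*Proof.* Take a family with $D(h)>0$, sorted by time. Put $B=F(h)+W(h)$ and $\alpha=B/D(h)$. Define
$$y^k_s=\begin{cases}0,&s<t_k,\\ (1+\alpha)G_sh_k,&s=t_k,\\ G_sh_k,&s>t_k.\end{cases}$$
For the resulting Gaussian model (6), relations (2) and (7) give
$$(1+\alpha)^2D(h)\le(1+\varepsilon)\big(\alpha^2D(h)+B\big)=(1+\varepsilon)(1+\alpha)B .$$
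Dividing by $1+\alpha$ yields $D(h)+B\le(1+\varepsilon)B$, which is (8).

Conversely, suppose (8) holds with a constant $a>0$. Expand a Gaussian model by Gram–Schmidt, and let $h$ consist of the terms with $t_k\le T$. The quantities in (5) satisfy $D=D(h)$ and $F\ge F(h)$. Jensen's inequality gives $\mathbb E\|x\|^2\ge W(h)$. Lemma 1 now shows that $\bar r\le1+a$. ∎

Our task is to extend (8) from Gaussian models to arbitrary finitely supported laws. If $\varepsilon=0$, then (8) forces every $G_t$ to vanish, and the zero predictor achieves $r=1$. We therefore assume $\varepsilon>0$.

Let $\kappa=c\ln(2m)\ge1$ be the constant of Lemma 6 in the Appendix. On pairs $\omega=(x,u)\in X\times\mathbb R^{pT}$, define a norm $N$ and its unit ball by
$$N(\omega)^2=\varepsilon\Big(\sum_t|G_tx-u_t|^2+\kappa^2\|x\|^2\Big),\qquad \mathcal B=\{\omega:N(\omega)\le1\}.$$

Fix an output coordinate $j\le p$. Applying (8) to a one-term family shows that $|(G_tx)_j|\le N(\omega)$ on the subspace $\{u_{<t}=0\}$. By the Hahn–Banach theorem, this functional has an extension $\psi_t$ to all pairs that obeys the same bound. The difference $(G_tx)_j-\psi_t(\omega)$ vanishes when $u_{<t}=0$. Hence, for some linear function $\ell_t$,
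$$\psi_t(\omega)=(G_tx)_j-\ell_t(u_{<t}),\qquad |\psi_t(\omega)|\le N(\omega). \tag{9}$$

Let $\theta>0$ and $\mathcal A\subseteq\mathcal B$. Call $S\subseteq\{1,\dots,T\}$ a *$\theta$-signature* of $\mathcal A$ if there is a map $\xi\mapsto\omega(\xi)=(x(\xi),u(\xi))$ from $\{\pm1\}^S$ to $\mathcal A$ with the following properties.

1. For every $s$, the vector $u_s(\xi)$ depends only on the signs $\xi_t$ with $t\le s$.
2. For uniformly random $\xi$ and every $t\in S$, we have $\mathbb E[\xi_t\psi_t(\omega(\xi))]\ge\theta$.

The empty set is a signature exactly when $\mathcal A$ is nonempty. A signature of a subset of $\mathcal A$ is also a signature of $\mathcal A$.

**Lemma 3.** Every $\theta$-signature $S$ of $\mathcal B$ has $|S|\le\theta^{-2}$.

*Proof.* Consider the family $h_t=\mathbb E[\xi_tx(\xi)]$, $t\in S$. By property 1, $\xi_t$ is independent of $u_{<t}$. Thus (9) and property 2 give $(G_th_t)_j\ge\theta$, and so $D(h)\ge|S|\theta^2$.

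For $s<t$, the same independence gives $G_sh_t=\mathbb E[\xi_t(G_sx-u_s)]$. Bessel's inequality, applied for each $s$, yields
$$F(h)\le\sum_s\mathbb E|G_sx-u_s|^2 .$$
Lemma 6 gives $W(h)\le\kappa^2\,\mathbb E\|x\|^2$. By (8), $|S|\theta^2\le\mathbb EN(\omega(\xi))^2\le1$. ∎

A signature branches at the same times along every path. The next lemma shows that bounding these special trees is enough to describe every member of $\mathcal B$ by a short code. A *causal rule* is a sequence $f=(f_t)$ of real functions $f_t(u_{<t})$.

**Lemma 4.** For each integer $i\ge1$ there is a set $\mathcal P_i$ of causal rules with
$$\ln|\mathcal P_i|\le4^i\log_2(T+1)\,\ln(1+2^{i+1}T)$$
and the following property. For every $\omega=(x,u)\in\mathcal B$, some $f\in\mathcal P_i$ satisfies $|\psi_t(\omega)-f_t(u_{<t})|\le3\cdot2^{-i}$ for all $t$.

*Proof.* Put $\theta=2^{-i}$. Partition $[-1,1]$ into $2/\theta$ consecutive intervals of length $\theta$, called cells.

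Suppose the members of $\mathcal A\subseteq\mathcal B$ all have the same $u_{<t}$. Let $\#_t(\mathcal A)$ count the $\theta$-signatures of $\mathcal A$ contained in $\{t,\dots,T\}$. For $b\in\mathbb R^p$ and a cell $I$, put
$$\mathcal A[b]=\{\omega\in\mathcal A:u_t=b\},\qquad \mathcal A[b,I]=\{\omega\in\mathcal A[b]:\psi_t(\omega)\in I\}.$$
Call $I$ *heavy* if $\#_{t+1}(\mathcal A[b,I])>\frac12\#_t(\mathcal A)$ for some $b$.

We claim that two heavy cells cannot be separated by a gap of $2\theta$ or more. Suppose that $I$ lies above $I'$ with such a gap, and that $b,b'$ witness their heaviness. Let $\mathcal S$ and $\mathcal S'$ be the collections of signatures counted by $\#_{t+1}(\mathcal A[b,I])$ and $\#_{t+1}(\mathcal A[b',I'])$.

Every member of $\mathcal S\cup\mathcal S'$ is a signature of $\mathcal A$. If $S\in\mathcal S\cap\mathcal S'$, then $S\cup\{t\}$ is also a signature of $\mathcal A$. To see this, use the map into $\mathcal A[b,I]$ when $\xi_t=1$ and the map into $\mathcal A[b',I']$ when $\xi_t=-1$. Property 1 holds because $u_{<t}$ is constant on $\mathcal A$. Property 2 holds at $t$ because of the gap, and on $S$ by averaging over $\xi_t$. Consequently
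$$\#_t(\mathcal A)\ge|\mathcal S\cup\mathcal S'|+|\mathcal S\cap\mathcal S'|=|\mathcal S|+|\mathcal S'|>\#_t(\mathcal A),$$
a contradiction. Gaps are multiples of $\theta$, so every point of a heavy cell lies within $3\theta$ of the midpoint of any heavy cell.

Each input to the following procedure defines a causal rule.

> **Algorithm 1: decoding from corrections**
>
> **Input:** a list of corrections $(t,I)$, at most one for each $t$. Set $\mathcal A_1=\mathcal B$.
>
> **For** $t=1,\dots,T$:
>
> (a) If $(t,I)$ is listed, output the midpoint of $I$. Then read $u_t$ and set $\mathcal A_{t+1}=\mathcal A_t[u_t,I]$.
>
> (b) Otherwise, output the midpoint of the leftmost heavy cell of $\mathcal A_t$, or $0$ if there is none. Then read $u_t$ and set $\mathcal A_{t+1}=\mathcal A_t[u_t]$.

Given $\omega\in\mathcal B$, construct its list while running the algorithm. Whenever (b) would miss $\psi_t(\omega)$ by more than $3\theta$, insert the correction $(t,I)$ with $\psi_t(\omega)\in I$. The resulting rule has the required accuracy.

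The cell in each inserted correction is not heavy. Hence $\#_t(\mathcal A_t)$ is at least halved at every correction, and it never increases. It remains at least one because $\omega\in\mathcal A_t$ throughout. By Lemma 3 it starts at no more than $(T+1)^{4^i}$. There are therefore at most $4^i\log_2(T+1)$ corrections.

Let $\mathcal P_i$ contain the rules given by all lists of at most this length. There are $2^{i+1}T$ possible corrections, which gives the stated bound. ∎

We can now extend (8). For a sufficiently large absolute constant $c_0$, set
$$\Lambda=c_0\,p\,\ln^4(2T)\,\ln^2(2m)\ge1 . \tag{10}$$

**Lemma 5.** For every finitely supported random pair $(x,y)$, the quantities in (5) satisfy
$$D\le\Lambda\varepsilon\,\big(F+\mathbb E\|x\|^2\big).$$

*Proof.* Let $\omega=(x,u)$, with $u$ from (5). Write $N=N(\omega)$ and
$$\nu^2=\mathbb EN^2=\varepsilon\big(F+\kappa^2\mathbb E\|x\|^2\big).$$
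Fix $j$, and put $d_t=(\delta_t)_j$, $d=(d_1,\dots,d_T)$ and $D_j=\mathbb E|d|^2$. The $d_t$ are martingale differences. Thus $\mathbb E[d_t\ell_t(u_{<t})]=0$ and $\mathbb E[d_t(G_tx)_j]=\mathbb E[d_t(u_t)_j]=\mathbb Ed_t^2$. It follows that
$$D_j=\mathbb E\sum_td_t\psi_t(\omega). \tag{11}$$

*Step 1: chaining.* Let $J=\lceil\frac12\log_2T\rceil$ and $\mathcal P_0=\{0\}$. For $1\le i\le J$, let $\mathcal Q_i$ consist of the differences $f-f'$ with $f\in\mathcal P_i$ and $f'\in\mathcal P_{i-1}$, clipped to $[-9\cdot2^{-i},9\cdot2^{-i}]$.

Along a given member of $\mathcal B$, clipping does not affect the differences of its successive approximations from Lemma 4. Hence each $\omega'=(x',u')\in\mathcal B$ has rules $\varphi^i\in\mathcal Q_i$ with
$$\Big|\psi_t(\omega')-\sum_{i=1}^J\varphi^i_t(u'_{<t})\Big|\le\frac3{\sqrt T}\qquad\text{for all }t. \tag{12}$$

*Step 2: a finite set of martingales.* The scale $N$ is neither bounded uniformly over laws nor known in advance, so we encode it relative to an observed increment. For $\tau\in\{1,\dots,T\}$, $l\in\{1,\dots,2T^2\}$ and $\varphi\in\mathcal Q_i$, define
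$$\rho_{\tau,l}=\frac{l\,|d_\tau|}{2T},\qquad M_{\tau,l,\varphi}=\sum_{t>\tau}d_t\,\varphi_t\big(u_{<t}/\rho_{\tau,l}\big),$$
with $M_{\tau,l,\varphi}=0$ when $d_\tau=0$. The coefficient of $d_t$ is a function of $y_{<t}$ and is bounded by $9\cdot2^{-i}$.

Let $M_i^*$ be the maximum of $|M_{\tau,l,\varphi}|$ over these choices. By Lemma 4 and $2^J\le2\sqrt T$, the logarithm of the number of choices is at most $c\,4^i\ln^2(2T)$. Lemma 7 in the Appendix gives
$$\mathbb E(M_i^*)^2\le c\ln^2(2T)\,D_j . \tag{13}$$

*Step 3: a pathwise bound.* We claim that, for every outcome,
$$\sum_td_t\psi_t(\omega)\le\tfrac12|d|^2+N^2+7N|d|+2N\sum_{i=1}^JM_i^* . \tag{14}$$
Recall that $|\psi_t(\omega)|\le N$. If $|d|\ge2\sqrt T\,N$, the left side is at most $\sqrt T\,N|d|\le\frac12|d|^2$. If $|d_t|\le N/T$ for all $t$, it is at most $N^2$.

In the remaining case, let $\tau$ be the first time with $|d_\tau|>N/T$. The terms with $t\le\tau$ contribute at most $N^2+N|d|$. The number $s=2TN/|d_\tau|$ lies in $(1,2T^2)$. Thus $l=\lceil s\rceil$ is an allowed index, and $\rho=\rho_{\tau,l}=Nl/s$ lies in $[N,2N]$. In particular, $\omega/\rho\in\mathcal B$. By linearity of $\psi_t$ and (12),
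$$\sum_{t>\tau}d_t\psi_t(\omega)=\rho\sum_{t>\tau}d_t\psi_t(\omega/\rho)\le2N\Big(\sum_{i=1}^JM_i^*+3|d|\Big).$$
This proves (14). The time $\tau$ need not be a stopping time, since $M_i^*$ is a maximum over all fixed $\tau$.

*Step 4: expectations.* Combining (11), (13) and (14) with the Cauchy–Schwarz inequality gives
$$\tfrac12D_j\le\nu^2+c\ln^2(2T)\,\nu\sqrt{D_j}.$$
Hence $D_j\le c\ln^4(2T)\,\nu^2$. Finally, sum over $j$ and use $\nu^2\le\kappa^2\varepsilon(F+\mathbb E\|x\|^2)$. ∎

The main result now follows by minimax duality.

**Theorem 1.** Let $X$ be any real normed space of dimension $m<\infty$, and let $G_1,\dots,G_T:X\to\mathbb R^p$ be linear maps known to the player. With $\Lambda$ as in (10), there is a deterministic predictor such that
$$L_T\le\big(1+\Lambda(\bar r-1)\big)\big(V_T+\|x\|^2\big)\qquad\text{for all }x,y.$$
No predictor satisfies (1) with $r<\bar r$. Thus
$$\bar r-1\le r^*-1\le\Lambda(\bar r-1).$$
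After the reduction of Remark 1, $\Lambda\le c_0\,p\ln^6(2pT)$, whatever the state dimension.

*Proof.* For the lower bound, expand a Gaussian model by Gram–Schmidt as in (6). Replace each $g_k$ by its conditional expectation given the cell containing it in a fixed finite partition of $\mathbb R$. The new variables are independent, centered and finitely valued. Their common variance $\sigma^2$ can be made arbitrarily close to one.

By Jensen's inequality, the replacement does not increase $\mathbb E[V_T+\|x\|^2]$. By (7), every predictor has expected loss at least $\sigma^2$ times the original $\mathbb EL_T^{\rm KF}$. Hence (1) implies $r\ge\bar r$.

For the upper bound, put $r=1+\Lambda\varepsilon$. Take a finite set $\mathcal Y$ of pairs $(x,y)$. Enlarge it to contain $\big(0,(y_{<t},0,\dots,0)\big)$ for each of its sequences $y$ and each $t$.

On the prefixes occurring in $\mathcal Y$, consider predictions in the convex hull of all observation values in $\mathcal Y$. These predictors form a compact convex set. The payoff $L_T-r(V_T+\|x\|^2)$ is continuous and convex in the predictor. For every law on $\mathcal Y$, Lemmas 1 and 5 show that the conditional mean has nonpositive expected payoff. By the minimax theorem, one predictor satisfies (1) on all of $\mathcal Y$.

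The added pairs force this predictor to satisfy
$$|\hat y_t(y_{<t})|^2\le r\,|y_{<t}|^2 \tag{15}$$
on every prefix occurring in $\mathcal Y$. Extend it by zero to all other prefixes.

The predictors that satisfy (15) everywhere form a compact set in the product topology. For each pair $(x,y)$, inequality (1) defines a closed subset. We have shown that any finitely many of these subsets intersect, so all of them have a common point. ∎

**Corollary 1.** In the setting of Theorem 1, for all budgets $\bar V,\bar W>0$,
$$\tfrac1{32}\,\mathcal R_G\le\mathcal R\le2\Lambda\,\mathcal R_G .$$

*Proof.* Fix $R>\mathcal R_G$. By scaling, every Gaussian model satisfies
$$\mathbb E[L_T^{\rm KF}-V_T]\le R\big(\mathbb EV_T/\bar V+\mathbb E\|x\|^2/\bar W\big).$$
Put $a=R/\bar V$ and $\lambda=R/((1+a)\bar W)$. Then the norm $\sqrt\lambda\|\cdot\|$ has $\bar r\le1+a$. Within the budgets, the predictor of Theorem 1 for this norm satisfies
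$$L_T-V_T\le\Lambda a\bar V+(1+\Lambda a)\lambda\bar W\le2\Lambda R .$$
Letting $R\downarrow\mathcal R_G$ proves the upper bound.

For the lower bound, take a Gaussian model within the budgets and its Gram–Schmidt expansion (6). Write $b_k=(h_k,y^k)$. The expected regret of its KF is $\sum_ka_k$, where $a_k=|y^k_{t_k}|^2-V_T(b_k)$. Delete all terms with $a_k\le0$.

Define a norm $H$ by $H(x,y)^2=V_T/\bar V+\|x\|^2/\bar W$, and let the $\xi_k$ be independent random signs. Jensen's inequality and $\mathbb E|g_k|=\sqrt{2/\pi}$ give
$$H(b_k)^2\le2,\qquad \mathbb E\,H\Big(\sum_k\xi_kb_k\Big)^2\le\pi .$$

Let $\chi_k$ be the indicator that all partial sums of $\sum_i\xi_ib_i$ before index $k$ have $H\le\sqrt{2\pi}$. Doob's maximal inequality gives $\mathbb E\chi_k\ge\frac12$. The stopped sum $\sum_k\chi_k\xi_kb_k$ has $H\le\sqrt{2\pi}+\sqrt2<4$, so one quarter of it always meets both budgets. Apply (7) with $\eta_k=\chi_k\xi_k/4$. Every predictor has expected regret at least $\frac1{32}\sum_ka_k$ on this random pair. ∎

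**Remark 3.** In (2), each Gaussian model is predicted by its own KF. Theorem 1 supplies a single predictor for all sequences. In general this predictor cannot itself be a KF with fixed covariances; see Example 2.

## III. Comparison with the $H_\infty$ Setting

The $H_\infty$ criterion compares error energy with disturbance energy. Theorem 1 allows the disturbance energy to be replaced by the square of any norm, including a norm on the measurement noise.

Let $\|\cdot\|$ be a norm on $\mathbb R^{pT}$. For instance, $\|y\|$ may be the least norm of an initial state, process noise and measurement noise that together produce $y$. Define
$$\gamma_*^2=\inf_{\text{predictors}}\ \sup_{y\ne0}\frac{L_T}{\|y\|^2},\qquad \gamma_G^2=\sup\frac{\mathbb EL_T^{\rm KF}}{\mathbb E\|y\|^2},$$
where the last supremum is over nonzero centered Gaussian sequences $y$.

**Corollary 2.** With $m=pT$ in (10), $\ \gamma_G^2\le\gamma_*^2\le\Lambda\gamma_G^2$.

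*Proof.* The lower bound follows from the discretization used in Theorem 1. For the upper bound, take $X=\mathbb R^{pT}$ and $G_tx=x_t$, with the norm $\sqrt\lambda\|\cdot\|$. Choose $b$ such that $\|\cdot\|\le b|\cdot|$. The triangle and Cauchy–Schwarz inequalities give
$$\lambda\|y\|^2\le(1+\lambda b^2)\big(V_T+\lambda\|x\|^2\big).$$
Hence $\lambda\bar r\le(1+\lambda b^2)\gamma_G^2$. Theorem 1 with $x=y$ gives $L_T\le\Lambda\bar r\lambda\|y\|^2$. Now let $\lambda\downarrow0$. ∎

For a large class of norms, the optimal constant can be expressed through the recursion (3). Use the drift coordinates $w\in\mathbb R^m$, $m=nT$, of Section I-B. Call a norm *monotone* if $\|w\|\le\|w'\|$ whenever $|w_i|\le|w_i'|$ for all $m$ scalar coordinates. Path length and all nested mixed $\ell_q$ norms are monotone. Define
$$\varepsilon^\sharp=\sup_{\|w\|\le1}\ \inf\big\{\varepsilon(Q):\ Q\succ0\text{ diagonal},\ w^\top Q^{-1}w\le1\big\}.$$

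**Theorem 2.** For every known linear time-varying model and every monotone norm on its drift, with $m=nT$ in (10),
$$\frac{\varepsilon^\sharp}{16\ln(2m)}\le r^*-1\le\frac\pi2\,\Lambda\,\varepsilon^\sharp .$$

*Proof.* By Theorem 1, it suffices to compare $\varepsilon^\sharp$ with $\varepsilon$. For a family $h$, put $\sigma_i=(\sum_kh_{k,i}^2)^{1/2}$. Monotonicity and Jensen's inequality give
$$W(h)\ge\tfrac2\pi\|\sigma\|^2 . \tag{16}$$
If $\sigma\ne0$ and $Q$ is admissible for $w=\sigma/\|\sigma\|$, summing (4) over the family gives $D(h)\le\varepsilon(Q)(F(h)+\|\sigma\|^2)$. Lemma 2 and (16) yield $\varepsilon\le\frac\pi2\varepsilon^\sharp$.

Conversely, fix $w$ with $\|w\|\le1$. Choose $b$ with $b_i>|w_i|$ for all $i$ and $\|b\|^2\le2$. Any $m$ centered Gaussian variables $\zeta_i$ of variance at most one satisfy
$$\mathbb E\max_i\zeta_i^2\le4\ln\sum_i\mathbb Ee^{\zeta_i^2/4}\le4\ln(2m).$$
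Monotonicity therefore gives $W(h)\le\beta\max_i\sigma_i^2/b_i^2$, where $\beta=8\ln(2m)$.

As $h$ ranges over all families, consider the vectors with coordinates
$$\varepsilon\beta\sigma_i^2/b_i^2+\varepsilon F(h)-D(h),\qquad i=1,\dots,m .$$
They form a convex cone, since families can be rescaled and concatenated. By (8), this cone misses the open negative orthant. Separation provides a probability vector $\mu$ such that every family satisfies
$$D(h)\le\varepsilon F(h)+\varepsilon\beta\sum_i\mu_i\sigma_i^2/b_i^2 .$$
Let $Q$ have diagonal entries $2b_i^2/(\mu_i+1/m)$. Then $w^\top Q^{-1}w\le1$. Applying the last inequality to one-term families and comparing with (4) gives $\varepsilon(Q)\le2\beta\varepsilon$. ∎

**Remark 4.** In $\varepsilon^\sharp$, the KF is tuned after the magnitudes of the drift have been revealed. For a fixed number of outputs, Theorem 2 says that this knowledge improves the worst-case excess constant by at most logarithmic factors in $nT$. The formula resembles the hardest-rectangle method of Donoho, Liu and MacGibbon [20], but it does not require the unit ball to be quadratically convex.

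## IV. Examples

We give three examples that mark the limits of Theorem 1. In the first two, $p=1$, the norm is $\ell_1$, and the entries of each $G_t$ lie in $[-1,1]$. Minkowski's inequality and (16) then give
$$D(h)\le\sum_k\|h_k\|_1^2\le\|\sigma\|_1^2\le\tfrac\pi2W(h),$$
so $\bar r-1\le\pi/2$ in both.

**Example 1 (a logarithm is necessary).** We use the classical binary search for a threshold [18]. Let $T=2^k-1$, and list $1,\dots,T$ as $a_1,\dots,a_T$ in the breadth-first order of the balanced binary search tree. On $X=\ell_1^{T+1}$, put $G_tx=\sum_{i\le a_t}x_i$.

Let $x$ be a uniformly random coordinate vector, and let $y_t=G_tx$. At each of the $k$ levels, the query that bisects the remaining interval returns a fair bit given the past. Every predictor thus has expected loss at least $k/4$, while $V_T=0$ and $\|x\|=1$. Hence $r^*\ge\frac14\log_2(T+1)$.

**Example 2 (linear predictors do not suffice).** Following the Hadamard construction in [21], let the $G_t$ be the rows of a $T\times T$ Hadamard matrix $G$. The errors of a linear predictor are $Uy$, where $U$ is lower triangular with unit diagonal. Averaged over the columns $y$ of $G$, its loss is
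$$T^{-1}\|UG\|_F^2=\|U\|_F^2\ge T .$$
Every linear predictor therefore needs $r\ge T$ in (1), whereas Theorem 1 gives $r^*\le1+\pi\Lambda/2$.

**Example 3 (the factor $p$ is necessary).** For every $p\ge2$ there is an instance with $T=p$ and $m\le p^2$ such that
$$r^*\ge p,\qquad \bar r-1\le c\ln p .$$

*Proof.* Attach a unit vector $a(\xi_{<t})\in\{\pm p^{-1/2}\}^p$ to each internal node $\xi_{<t}$ of a binary tree of depth $T$. For a path $\xi\in\{\pm1\}^T$, define $z(\xi)_t=\xi_t\,a(\xi_{<t})$. Let $X$ be the span of these sequences, with their absolute convex hull as its unit ball, and put $G_tx=x_t$.

If $x=y=z(\xi)$ with $\xi$ uniform, every predictor has expected loss at least one in each trial. Hence $r^*\ge T=p$ for every choice of node vectors.

To bound $\bar r$, write $\|\eta\|_*=\max_\xi|\langle\eta,z(\xi)\rangle|$. For a family $h$, the Gaussian blocks $\eta_t=\sum_{k:t_k=t}g_kG_th_k$ are independent and have total variance $D(h)$. Moreover,
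$$D(h)=\mathbb E\Big\langle\eta,\sum_kg_kh_k\Big\rangle\le\big(\mathbb E\|\eta\|_*^2\big)^{1/2}\,W(h)^{1/2}.$$
By Lemma 2,
$$\bar r-1\le\sup_B\mathbb E\|B\zeta\|_*^2\le1+\sup_B\big(\mathbb E\|B\zeta\|_*\big)^2 . \tag{17}$$
Here $\zeta$ is standard normal in $\mathbb R^{pT}$, and $B$ ranges over block-diagonal matrices with $p\times p$ blocks and $\|B\|_F\le1$. The last step is the Gaussian Poincaré inequality for the 1-Lipschitz function $\zeta\mapsto\|B\zeta\|_*$.

Take $K=p^2$ independent copies $\zeta^1,\dots,\zeta^K$, and let $\Gamma$ be the $p^2\times p^2$ matrix with these columns. For each copy, choose by a fixed rule a path and a sign that attain $\|B\zeta^i\|_*$. Split the corresponding sum over $t$ into a *head*, on nodes visited by an earlier chosen path, and a *tail*, on the remaining nodes.

Given the earlier copies, the head is one of at most $4KT+1$ fixed linear functions of $\zeta^i$. Indeed, a nonempty head is determined by its last node and two signs. Each of these functions has variance at most one. The expected head is therefore at most $\sqrt{2\ln(4KT+1)}$.

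The tails use disjoint sets of nodes. Let $\Xi$ be the supremum of their total over all $B$ and all $2^{(T+1)K}$ choices of paths and signs. Now choose the entries of the node vectors independently and uniformly. For fixed $\Gamma$, $B$, paths and signs, the total of the tails is a Rademacher sum with variance at most
$$\|B\Gamma\|_F^2/p\le\bar\sigma(\Gamma)^2/p .$$

This total is linear in $B$. At the cost of a factor two, we may restrict $B$ to a $\frac12$-net of cardinality at most $5^{p^2T}$. The sub-Gaussian maximal inequality and the standard bound $\mathbb E\bar\sigma(\Gamma)\le2p$ give
$$\mathbb E\,\Xi\le\frac{2\,\mathbb E\bar\sigma(\Gamma)}{\sqrt p}\sqrt{2\ln\big(5^{p^2T}2^{(T+1)K}\big)}\le cK .$$

Fix node vectors for which $\mathbb E_\Gamma\Xi\le cK$. Adding heads and tails and dividing by $K$, we obtain for every $B$
$$\mathbb E\|B\zeta\|_*\le\sqrt{2\ln(4p^3+1)}+c .$$
Substituting this in (17) completes the proof. ∎

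## V. Conclusion and Future Works

For one-step square-loss prediction with a known linear model and a fixed number of outputs, the Gaussian analysis of the KF determines the worst-case performance for every comparator norm, up to logarithmic factors. This applies to the excess constant $r^*-1$, to the regret under budgets on total loss and norm, and to the induced gain. The dependence on the number of outputs is optimal up to logarithms.

Three questions remain open. For $p=1$ and $m\le T+1$, the largest ratio $(r^*-1)/(\bar r-1)$ lies between the orders $\log T$ and $\log^6T$, and we do not know its true order. We also do not know whether a comparable predictor can be computed efficiently from an oracle for the norm. Finally, Corollary 1 constrains the total energy of the residuals. It does not address regret when each residual is bounded separately.

## Appendix

The analysis uses two known inequalities.

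**Lemma 6 (Pisier).** There is an absolute constant $c$ such that, for every $m$-dimensional normed space $X$, every finite set $S$ and every map $x:\{\pm1\}^S\to X$,
$$\mathbb E\Big\|\sum_{t\in S}g_t\,\mathbb E[\xi_tx(\xi)]\Big\|^2\le\kappa^2\,\mathbb E\|x(\xi)\|^2,\qquad\kappa=c\ln(2m).$$

*Proof.* Pisier's theorem [15, Ch. 2] concerns the projection $f\mapsto\sum_tg_t\mathbb E[g_tf]$ on square-integrable $X$-valued functions of a standard Gaussian vector. It bounds the norm of this projection by $c(1+\ln d_X)$, where $d_X$ is the Banach–Mazur distance from $X$ to Euclidean space. John's theorem gives $d_X\le\sqrt m$. Apply this to $f(g)=x(\operatorname{sign}g)$, for which $\mathbb E[g_tf]=\sqrt{2/\pi}\,\mathbb E[\xi_tx(\xi)]$. ∎

**Lemma 7 (Nemirovski's inequality for martingales).** Let $d_t$ be square-integrable real martingale differences. For $k=1,\dots,K$, let $(a_{t,k})_t$ be predictable with $|a_{t,k}|\le b$. Then
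$$\mathbb E\max_{k\le K}\Big|\sum_td_ta_{t,k}\Big|^2\le e^2(1+\ln K)\,b^2\sum_t\mathbb Ed_t^2 .$$

*Proof.* For $q\ge2$, the function $\Phi=\|\cdot\|_q^2$ on $\mathbb R^K$ satisfies [22]
$$\Phi(v+v')\le\Phi(v)+\langle\nabla\Phi(v),v'\rangle+(q-1)\Phi(v').$$
Apply this to the successive increments $d_t(a_{t,k})_k$. The linear terms have mean zero, so the left side of the claim is at most $(q-1)K^{2/q}b^2\sum_t\mathbb Ed_t^2$. Take $q=2+\ln K$. ∎
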